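# Merged portfolios with bounded downside risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a bound on the Capital-at-Risk of the expected shortfall survives when constant portfolios are merged and the result is continuously rebalanced. We consider long, possibly leveraged, portfolios in disjoint groups of stocks in an exponential Lévy market with at least two stocks. The bound survives for all drifts, volatilities and jump intensities if and only if every possible jump is a fall of a single stock. With sufficiently large upward or simultaneous jumps, merging can worsen the expected shortfall by an arbitrary factor. For arbitrary jumps and admissible portfolios we limit this loss by raising the level from $\alpha$ to $\alpha+\delta$. The resulting factor $\alpha\delta/(\alpha+\delta)$ depends on neither the market nor the horizon. For fixed $\alpha$ it is optimal up to a factor of order $\sqrt{\ln(1/\delta)}$.

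Keywords: Capital-at-Risk, expected shortfall, diversification, rebalancing, Lévy process, Prékopa's theorem.

## 1 Introduction

Our starting point is the paper of Emmer, Klüppelberg and Korn [7]. They constrain a constant portfolio $\pi$ by its expected shortfall $\rho_1(\pi)$, the mean of the worst fraction $\alpha$ of the outcomes of terminal wealth. In the Black-Scholes market their formula (2.14) shows that $\ln\rho_1$ is concave. Thus, for positive weights $w_j$ with sum 1,

$$\rho_1\Big(\sum_{j=1}^n w_j\pi^j\Big)\ \ge\ \prod_{j=1}^n\rho_1(\pi^j)^{w_j}. \tag{1.1}$$

In particular, portfolios which respect a risk limit can be merged without violating it. Their model with jumps has one stock and is solved numerically. We ask which jumps are compatible with (1.1).

Coherence of the expected shortfall (Artzner et al. [2], Acerbi and Tasche [1]) does not answer this, because the wealth of a rebalanced mixture is not a weighted sum of the individual wealths. For the same reason, results on weighted sums of infinitely divisible risks, such as those of Liu and Mao [10], do not apply. The closest work we know is that of Dmitrašinović-Vidović et al. [5], who study quasiconvexity of this Capital-at-Risk for time-dependent coefficients but without jumps. For markets with jumps, Emmer and Klüppelberg [6] approximate the optimal portfolio, and Nguyen [11] solves constrained investment and consumption problems.

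We prove (1.1) for portfolios which jump only downwards and never together, with arbitrarily correlated Brownian parts (Proposition 3.5). For long portfolios with disjoint holdings, and with leverage allowed, no other jump can be admitted (Proposition 4.3). A common crash of any size can destroy (1.1), and so can an upward jump of a single stock. Propositions 4.4 and 4.5 describe what remains true for arbitrary jumps.

## 2 The Lévy market

The market consists of a bond $P_0(t)=e^{rt}$ and $d$ stocks with

$$dP_i(t)=P_i(t-)\big(r\,dt+dR_i(t)\big),\quad i=1,\dots,d.$$

Here $R$ is a Lévy process with arbitrary drift, Brownian part $\sigma W$, and Lévy measure $\nu$ concentrated on $(-1,\infty)^d$. The matrix $\sigma$ may be singular. A constant portfolio $\pi\in\mathbb R^d$ is *admissible* if $\pi'y>-1$ for $\nu$-almost all $y$. For initial capital $x>0$ and horizon $T>0$ its terminal wealth is

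$$X^\pi=xe^{rT}\,\mathcal E(\pi'R)(T),$$

where $\mathcal E$ denotes the stochastic exponential. We choose the unit of money so that $xe^{rT}=1$.

**Definition 2.1** (Risk measures)

Let $\alpha\in(0,1)$ and $q_u(X)=\inf\{c:P(X\le c)\ge u\}$. The *quantile*, the *expected shortfall* and the *semi-standard deviation* of $X\ge0$ are

$$\rho_0^\alpha(X)=q_\alpha(X),\qquad \rho_k^\alpha(X)=\Big(\frac1\alpha\int_0^\alpha q_u(X)^k\,du\Big)^{1/k},\quad k=1,2.$$

We write $\rho_k^\alpha(\pi)=\rho_k^\alpha(X^\pi)$ and omit $\alpha$ when it is fixed. The *Capital-at-Risk* (CaR) is $\widetilde\rho_k(\pi)=1-\rho_k(\pi)$. □

For continuous distributions these are the measures of [7]. We shall use the standard representations (see [1], [13])

$$\alpha\rho_1(X)=\max_{c\ge0}\big(E\min(X,c)-(1-\alpha)c\big), \tag{2.1}$$

where the maximum is attained at $c=q_\alpha(X)$, and

$$\alpha\rho_1(X)\le E(X;A)\quad\text{whenever } P(A)=\alpha. \tag{2.2}$$

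We also need continuity. Suppose that $X_n\to X$ in law on $[0,\infty]$ and $P(X<\infty)>\alpha$. Then the quantile functions converge at continuity points and are eventually uniformly bounded on $(0,\alpha]$. Hence $\rho_k(X_n)\to\rho_k(X)$ for $k=1,2$. The same holds for $k=0$ if $q_u(X)$ is continuous at $u=\alpha$.

**Definition 2.2** (Merger)

A *merger* of admissible portfolios $\pi^1,\dots,\pi^n$ is a portfolio $\pi=\sum_jw_j\pi^j$ with $w_j>0$ and $\sum_jw_j=1$. For two portfolios the *merger ratio* is

$$\Gamma_k=\frac{\rho_k\big((\pi^1+\pi^2)/2\big)}{\sqrt{\rho_k(\pi^1)\rho_k(\pi^2)}}. \qquad\square$$

A ratio below 1 can be turned into the violation of a risk limit.

**Lemma 2.3** *Let $\pi^1,\pi^2$ be linearly independent. The ratio $\Gamma_k$ does not depend on the drift of $R$, and for a suitable drift*

$$\rho_k(\pi^1)=\rho_k(\pi^2)=\Gamma_k^{-1/2},\qquad \rho_k\big((\pi^1+\pi^2)/2\big)=\Gamma_k^{1/2}.$$

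**Proof** Adding $\gamma t$ to $R(t)$ multiplies $X^\pi$ by $\exp\{\pi'\gamma T\}$. These factors cancel in $\Gamma_k$, and those for $\pi^1$ and $\pi^2$ can be prescribed freely. □

In the examples, $G$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $N$ is an independent Poisson variable with mean $\mu$. We put

$$B_s=\exp\{sG-s^2/2\}.$$

## 3 The Black-Scholes market with isolated crashes

**Definition 3.1** (Isolated crashes)

Admissible portfolios $\pi^1,\dots,\pi^n$ have *isolated crashes* if, for $\nu$-almost all $y$, none of the numbers $y'\pi^1,\dots,y'\pi^n$ is positive and at most one is negative. □

We treat the jumps and the Brownian motion separately. The first lemma compares a full position in a crashing asset with a fractional one. Interpolating along the transition semigroup is a familiar method for inequalities of Prékopa-Leindler type; see Borell [4] for diffusions.

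**Lemma 3.2** *Let $J$ be a real Lévy process without Brownian part and with jumps in $(-1,0)$. Let $g:(0,\infty)\to(0,\infty)$ be bounded and concave, and let $0<w\le1$. Then*

$$E\Big[g\big(\mathcal E(wJ)(T)^{1/w}\big)^w\Big]\ \ge\ \Big(E\,g\big(\mathcal E(J)(T)\big)\Big)^w. \tag{3.1}$$

**Proof** Assume first that the Lévy measure $\kappa$ of $J$ is finite. A drift multiplies both arguments of $g$ by the same constant, so we may take $J$ to be compound Poisson. Set

$$V(t,\xi)=E\,g\big(\xi\,\mathcal E(J)(T-t)\big),\qquad Z(t)=\mathcal E(wJ)(t)^{1/w}.$$

The function $V(t,\cdot)$ is positive and concave on $(0,\infty)$. Hence $V$ is nondecreasing in $\xi$ and $V/\xi$ is nonincreasing. For $y\in(-1,0)$ we can therefore write

$$\frac{V(t,\xi(1+y))}{V(t,\xi)}=1+\theta y\quad\text{with}\quad\theta=\theta(t,\xi,y)\in[0,1].$$

In this notation the backward equation reads $\partial_tV=-V\int\theta y\,\kappa(dy)$.

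A jump $y$ of $J$ multiplies $Z$ by $\zeta(y)=(1+wy)^{1/w}$. Bernoulli's inequality and $y<0$ give

$$1+y\le\zeta(y)\le1. \tag{3.2}$$

On $[\xi(1+y),\xi]$ the function $V(t,\cdot)$ lies above its chord. Moreover, $\zeta$ is convex with $\zeta(0)=1$. These two facts yield

$$\frac{V(t,\xi\zeta(y))}{V(t,\xi)}\ \ge\ 1-\theta+\theta\zeta(y)\ \ge\ \zeta(\theta y)=(1+w\theta y)^{1/w}.$$

Consequently,

$$\begin{aligned}
&\partial_t(V^w)(t,\xi)+\int\big(V(t,\xi\zeta(y))^w-V(t,\xi)^w\big)\,\kappa(dy)\\
&\qquad=V(t,\xi)^w\int\Big[\Big(\frac{V(t,\xi\zeta(y))}{V(t,\xi)}\Big)^w-1-w\theta y\Big]\kappa(dy)\ \ge\ 0 .
\end{aligned}$$

Both $V^w$ and its time derivative are bounded. Dynkin's formula gives $E[V(T,Z(T))^w]\ge V(0,1)^w$, which is (3.1).

In general write $J=J_\varepsilon+M_\varepsilon$, where $M_\varepsilon$ is the compensated sum of the jumps in $(-\varepsilon,0)$. The first part applies to $J_\varepsilon$. For $v\in\{w,1\}$ we have $\mathcal E(vJ)=\mathcal E(vJ_\varepsilon)\mathcal E(vM_\varepsilon)$. At time $T$ the last factor has mean 1 and variance

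$$\exp\Big\{v^2T\int_{(-\varepsilon,0)}y^2\kappa(dy)\Big\}-1,$$

which tends to 0 with $\varepsilon$. Since $g$ is bounded and continuous, (3.1) passes to the limit. □

For an upward jump $\zeta(y)$ lies outside the interval between $1$ and $1+y$ when $w<1$. The chord argument based on (3.2) is then unavailable.

Let $\mathcal U$ be the class of bounded concave functions $U:(0,\infty)\to(0,\infty)$ for which $u(m)=\ln U(e^m)$ is also concave. It contains $U(\xi)=\min(\xi,1)$.

**Lemma 3.3** *Let $U\in\mathcal U$ and let $G_d$ be standard normal in $\mathbb R^d$. Then*

$$H(m,a)=E\,U\big(\exp\{m+a'G_d-\|a\|^2/2\}\big)$$

*is log-concave on $\mathbb R\times\mathbb R^d$.*

**Proof** Since $U$ is positive and concave, both $u(m)$ and $m-u(m)$ are nondecreasing. Thus $\Psi(p,q)=p+u(q-p)$ is concave and nondecreasing in each argument. Let $\ell$ be the logarithm of the density of $G_d$. Then

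$$H(m,a)=\int_{\mathbb R^d}\exp\big\{\Psi\big(\ell(v),\,m+\ell(v-a)\big)\big\}\,dv .$$

As $\ell$ is concave, the integrand is log-concave in $(v,m,a)$. By Prékopa's theorem [12], integrating a log-concave function over some of its variables gives a log-concave function of the others. □

**Proposition 3.4** *Let $\pi=\sum_jw_j\pi^j$ be a merger of portfolios with isolated crashes. Let $c_1,\dots,c_n>0$ and $c=\prod_jc_j^{w_j}$. Then, for every $U\in\mathcal U$,*

$$E\,U(X^\pi/c)\ \ge\ \prod_{j=1}^n\big(E\,U(X^{\pi^j}/c_j)\big)^{w_j}.$$

**Proof** Define

$$J_j(t)=(R(t)-\sigma W(t))'\pi^j-\frac tT\ln c_j,\qquad a_j=\sqrt T\,\sigma'\pi^j,\qquad Z_j=\mathcal E(w_jJ_j)(T)^{1/w_j}.$$

The $J_j$ are built from disjoint parts of the Poisson random measure of $R$. Hence $J_1,\dots,J_n,W$ are independent, and

$$\mathcal E\Big(\sum_jw_jJ_j\Big)(T)=\prod_jZ_j^{w_j}.$$

The functions $g_j(\xi)=H(\ln\xi,a_j)$ are positive, bounded and concave. We condition on the jumps and then use Lemma 3.3, independence and Lemma 3.2, in this order:

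$$\begin{aligned}
E\,U(X^\pi/c)&=E\,H\Big(\sum_jw_j\ln Z_j,\ \sum_jw_ja_j\Big)\\
&\ge E\prod_jg_j(Z_j)^{w_j}=\prod_jE\big[g_j(Z_j)^{w_j}\big]\\
&\ge\prod_j\big(E\,g_j(\mathcal E(J_j)(T))\big)^{w_j}=\prod_j\big(E\,U(X^{\pi^j}/c_j)\big)^{w_j}.\qquad\square
\end{aligned}$$

We can now prove (1.1).

**Proposition 3.5** *Let $\pi=\sum_jw_j\pi^j$ be a merger of portfolios with isolated crashes. Then, for every $\alpha\in(0,1)$ and $T>0$,*

$$\rho_1(\pi)\ge\prod_{j=1}^n\rho_1(\pi^j)^{w_j},\qquad\text{and hence}\qquad\widetilde\rho_1(\pi)\le\max_j\widetilde\rho_1(\pi^j).$$

**Proof** Apply Proposition 3.4 with $U(\xi)=\min(\xi,1)$ and $c_j=\rho_0(\pi^j)$. By (2.1),

$$\begin{aligned}
\alpha\rho_1(\pi)+(1-\alpha)c&\ge E\min(X^\pi,c)\ \ge\ \prod_j\big(E\min(X^{\pi^j},c_j)\big)^{w_j}\\
&=\prod_j\big(\alpha\rho_1(\pi^j)+(1-\alpha)c_j\big)^{w_j}\\
&\ge\alpha\prod_j\rho_1(\pi^j)^{w_j}+(1-\alpha)c .
\end{aligned}$$

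The last step is Hölder's inequality for a sum of two terms. □

The same conclusion holds for Fishburn's lower partial moments [8] of positive integer order.

**Corollary 3.6** *Under the assumptions of Proposition 3.5, for every target $c>0$ and every integer $k\ge1$,*

$$E\big((c-X^\pi)^+\big)^k\le\max_jE\big((c-X^{\pi^j})^+\big)^k .$$

**Proof** The function $U(\xi)=1-((1-\xi)^+)^k$ is positive, bounded and concave. Its elasticity $\xi U'(\xi)/U(\xi)$ equals $k/\sum_{i=0}^{k-1}(1-\xi)^{-i}$ on $(0,1)$ and vanishes on $(1,\infty)$. This is nonincreasing, so $U\in\mathcal U$. Apply Proposition 3.4 with all $c_j=c$. □

**Example 3.7** Equality can hold in Proposition 3.5 for independent risky stocks. Let each of $n$ stocks move only through its own Poisson crashes, of relative size $\beta\in(0,1)$ and with mean number $\mu$ on $[0,T]$. Assume that $1-e^{-n\mu}\le\alpha$. Every long, fully invested portfolio satisfies $X^\pi\le1$, $P(X^\pi<1)\le\alpha$ and $EX^\pi=e^{-\mu\beta}$. Hence $\alpha\rho_1(\pi)=e^{-\mu\beta}-(1-\alpha)$ for all of them.

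**Example 3.8** Proposition 3.5 fails for the other two measures of [7]. Take two stocks with terminal values $(1-\beta)^N$ and $B_{2s}$, where $0<\beta<1$. Their merger with equal weights has wealth $X=(1-\beta/2)^NB_s$. For $0<\mu<-\ln(1-\alpha)$ define $z$ by

$$1-e^{-\mu}+e^{-\mu}\Phi(z)=\alpha . \tag{3.3}$$

Then $z<z_\alpha:=\Phi^{-1}(\alpha)$.

As $s\downarrow0$, we have $P(X\le e^{sv})\to1-e^{-\mu}+e^{-\mu}\Phi(v)$ for every $v$. Thus $\ln\rho_0(X)=sz+o(s)$, and

$$\ln\Gamma_0=s(z-z_\alpha)+o(s),$$

which is negative for small $s$.

Now let $s=0$. From $\alpha\rho_2((1-\beta)^N)^2=\exp\{-\mu(2\beta-\beta^2)\}-(1-\alpha)$ we obtain

$$\ln\Gamma_2=-\frac{\mu\beta^2}{8\alpha}+O(\mu^2),$$

which is negative for small $\mu$.

## 4 Merged portfolios and more general jumps

### 4.1 Upward jumps and common crashes

We first combine an asset which jumps only upwards with an independent Black-Scholes asset.

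**Lemma 4.1** *Let two stocks have terminal values $h^N$ and $B_{2s}$ with $h>1$, so that their merger with equal weights has wealth $X=((1+h)/2)^NB_s$. For every $\alpha\in(0,1)$, the ratio $\Gamma_1$ can be made arbitrarily small by a choice of $h$, $\mu$ and $s$.*

**Proof** Fix $M>0$ and let $h\to\infty$. Put $\eta=M\alpha/h$ and choose $\mu$ so that $P(N=0)=\alpha-\eta$. Then $P(N=1)\to-\alpha\ln\alpha>0$. For large $h$ we may therefore define

$$z=\Phi^{-1}\big(\eta/P(N=1)\big),\qquad s=|z|^{-1/2}.$$

We have $s\to0$ and $sz\to-\infty$. For the two stocks,

$$\rho_1(h^N)=\frac{\alpha-\eta+\eta h}{\alpha}\to1+M,\qquad\rho_1(B_{2s})\to1 .$$

The event $A=\{N=0\}\cup\{N=1,\ G\le z\}$ has probability $\alpha$. By (2.2),

$$\alpha\rho_1(X)\le\alpha-\eta+\eta he^{sz}\to\alpha .$$

Hence $\limsup\Gamma_1\le(1+M)^{-1/2}$, and $M$ was arbitrary. □

Next we let both assets crash together.

**Lemma 4.2** *For $0<h<1$ put $X_s=h^NB_s$. Let two stocks have terminal values $X_0$ and $X_{2s}$, so that their merger with equal weights has wealth $X_s$. Let $\alpha\in(0,1)$.*

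*(a) For every $h$ there are $\mu$ and $s$ with $\Gamma_1<1$.*

*(b) By a choice of $h$, $\mu$ and $s$, the ratio $\Gamma_1$ can be made arbitrarily small.*

**Proof** Let $0<\mu<-\ln(1-\alpha)$, define $z$ by (3.3), and put $a=e^{\mu h}-1$. The event $A=\{N\ge1\}\cup\{N=0,\ G\le z\}$ has probability $\alpha$. Thus

$$\alpha\rho_1(X_s)\le E(X_s;A)=e^{-\mu}\big(a+\Phi(z-s)\big), \tag{4.1}$$

with equality for $s=0$.

(a) Take $c=\exp\{sz-s^2/2\}$ in (2.1). We have $X_s\ge c$ outside $A$, and $X_s\le c$ on $A\cap\{N=0\}$. Therefore

$$\alpha\rho_1(X_s)\ge E(X_s;A)-E\big((X_s-c)^+;N\ge1\big)\ge E(X_s;A)-E(hB_s-c)^+ .$$

Since $h<1$ and $c\to1$, the last expectation is $o(s^2)$ as $s\downarrow0$, by the Gaussian tail bound. With $F(s)=\ln(a+\Phi(z-s))$ it follows that

$$\ln\Gamma_1=F(s)-\tfrac12\big(F(0)+F(2s)\big)+o(s^2)=-\tfrac12F''(0)s^2+o(s^2),$$

where

$$F''(0)=\frac{\varphi(z)}{(a+\Phi(z))^2}\Big(-z\big(a+\Phi(z)\big)-\varphi(z)\Big).$$

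As $\mu\uparrow-\ln(1-\alpha)$, we have $z\to-\infty$, while $a$ has a positive limit. So we can fix $\mu$ with $F''(0)>0$ and then take $s$ small.

(b) Fix $M>0$ and let $h\to0$. Choose $\mu$ with $1-e^{-\mu}=\alpha-Mh$, so that $e^{-\mu}\Phi(z)=Mh$ and $z\to-\infty$. Put $s=|z|^{-1/2}$. Both $P(N=1)$ and $e^{-\mu}a/h$ tend to $p=-(1-\alpha)\ln(1-\alpha)$. From (4.1) and $\Phi(z-s)\le e^{sz}\Phi(z)$ we obtain

$$\alpha\rho_1(X_0)/h\to p+M,\qquad\limsup\alpha\rho_1(X_s)/h\le p .$$

Moreover, $X_{2s}/h\ge B_{2s}I(N\le1)$. The right-hand side converges in law to a variable which equals 0 with probability $\alpha-p$ and 1 otherwise. Hence $\liminf\alpha\rho_1(X_{2s})/h\ge p$. Altogether, $\limsup\Gamma_1\le(p/(p+M))^{1/2}$. □

By Lemma 2.3, either mechanism produces two stocks with negative CaR whose merger has a CaR arbitrarily close to the whole riskless terminal wealth.

We can now characterize the admissible jumps. Call $\pi^1,\dots,\pi^n\in[0,\infty)^d$ *disjoint* if no stock is held in more than one of them. Short positions in the bond are allowed, as in [7].

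**Proposition 4.3** *Let $d\ge2$, $\alpha\in(0,1)$, $T>0$, and let $K\subset(-1,\infty)^d\setminus\{0\}$ be a Borel set. Consider all markets whose Lévy measure is concentrated on $K$, and all mergers $\pi=\sum_jw_j\pi^j$ of disjoint admissible long portfolios. The following are equivalent.*

*(a) Every $y\in K$ has exactly one nonzero coordinate, and this coordinate is negative.*

*(b) Inequality (1.1) always holds.*

*(c) The inequality $\widetilde\rho_1(\pi)\le\max_j\widetilde\rho_1(\pi^j)$ always holds.*

*The equivalence remains true if only regular matrices $\sigma$ are allowed.*

**Proof** Under (a), disjoint long portfolios have isolated crashes. So (b) follows from Proposition 3.5, and (b) implies (c).

Suppose that (a) fails. After renumbering the stocks, there is $y\in K$ with $y_1>0$, or with $y_1<0$ and $y_2<0$. Take

$$R(t)=y\,N(t)+\sigma_2W_2(t)\,e_2,$$

where $e_i$ is the $i$-th unit vector and $N(t)$ is a Poisson process with intensity $\mu/T$.

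If $y_1>0$, choose $h,\mu,s$ from Lemma 4.1 with $\Gamma_1<1$. For small $\varepsilon>0$ put

$$\pi^1=\frac{h-1}{y_1}e_1,\qquad\pi^2=\varepsilon e_2,\qquad\sigma_2=\frac{2s}{\varepsilon\sqrt T}.$$

The wealths of $\pi^1$, $\pi^2$ and $(\pi^1+\pi^2)/2$ are

$$h^N,\qquad(1+\varepsilon y_2)^NB_{2s},\qquad\Big(\frac{1+h+\varepsilon y_2}2\Big)^NB_s .$$

As $\varepsilon\to0$ they converge to those of Lemma 4.1. Hence $\Gamma_1<1$ for small $\varepsilon$.

If $y_1,y_2<0$, put $\beta=\min(|y_1|,|y_2|)$, $\pi^j=(\beta/|y_j|)e_j$ and $\sigma_2=2s|y_2|/(\beta\sqrt T)$. The wealths are those of Lemma 4.2 with $h=1-\beta$. By part (a) of that lemma we can again arrange $\Gamma_1<1$.

In both cases $\Gamma_1<1$ persists, by continuity, when a small positive multiple of the identity is added to $\sigma$. This makes $\sigma$ regular. Lemma 2.3 now provides a drift for which both portfolios have negative CaR and their merger has positive CaR. Thus (c) fails. □

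### 4.2 Arbitrary jumps and a change of the level

In Lemmas 4.1 and 4.2 the level $\alpha$ lies very close to a gap in the wealth distribution. We now show that a margin in the level limits the loss in every Lévy market, for all three risk measures.

The proof uses Markov's inequality for a ratio of wealths. This is the argument of Bell and Cover [3] for the log-optimal portfolio; see Karatzas and Kardaras [9] for wealth ratios in continuous time. Here it applies to an arbitrary merger, because the growth rates of the expected ratios average to zero.

**Proposition 4.4** *Let $\pi=\sum_jw_j\pi^j$ be a merger of arbitrary admissible portfolios in any market of Section 2. For $0<\alpha<\alpha+\delta<1$ and $k=0,1,2$,*

$$\rho_k^{\alpha+\delta}(\pi)\ \ge\ \frac{\alpha\delta}{\alpha+\delta}\prod_{j=1}^n\rho_k^\alpha(\pi^j)^{w_j}. \tag{4.2}$$

*For $k=0$ the factor may be replaced by $\delta$.*

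**Proof** Put $L=\pi'R$ and $D_j=(\pi^j-\pi)'R$. Define

$$M_j(t)=D_j(t)-\langle D_j^c,L^c\rangle_t-\sum_{0<v\le t}\frac{\Delta D_j(v)\,\Delta L(v)}{1+\Delta L(v)},$$

where $c$ marks the continuous martingale part. The sum converges absolutely, since $L$ has only finitely many jumps below $-1/2$ on $[0,t]$.

We have $M_j+L+[M_j,L]=D_j+L$. The product formula for stochastic exponentials therefore gives

$$X^{\pi^j}=X^\pi\,\mathcal E(M_j)(T).$$

Each $M_j$ is a Lévy process with bounded jumps, because

$$1+\Delta M_j=\frac{1+\Delta R'\pi^j}{\sum_iw_i(1+\Delta R'\pi^i)}\in(0,1/w_j].$$

Hence $m_j=EM_j(T)$ is finite and $E\,\mathcal E(M_j)(T)=e^{m_j}$. Furthermore, $M_j$ is linear in $D_j$, and $\sum_jw_jD_j=0$. Thus

$$\sum_jw_jm_j=0. \tag{4.3}$$

By Markov's inequality, $P(X^{\pi^j}>e^{m_j}X^\pi/\delta)\le\delta$. Consequently,

$$q_u(X^{\pi^j})\le\frac{e^{m_j}}\delta\,q_{u+\delta}(X^\pi),\qquad0<u\le\alpha. \tag{4.4}$$

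For $k=1,2$ we integrate the $k$-th power of (4.4) and obtain

$$\rho_k^\alpha(\pi^j)\le\frac{e^{m_j}}\delta\Big(\frac{\alpha+\delta}\alpha\Big)^{1/k}\rho_k^{\alpha+\delta}(\pi).$$

For $k=0$ we use (4.4) at $u=\alpha$. In each case the assertion follows by taking the weighted geometric mean over $j$ and using (4.3). □

The power of $\delta$ in (4.2) cannot be improved, even for two stocks.

**Proposition 4.5** *For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. For all sufficiently small $\delta>0$ there is a market with two stocks and two jump vectors in which*

$$\rho_k^{\alpha+\delta}\Big(\frac{e_1+e_2}2\Big)\le C\,\delta\sqrt{\ln(1/\delta)}\ \sqrt{\rho_k^\alpha(e_1)\,\rho_k^\alpha(e_2)},\qquad k=0,1,2.$$

**Proof** All constants in this proof depend only on $\alpha$. Let $\delta\le(1-\alpha)/4$ and let $m$ be a large integer. For independent Poisson variables $N_1,N_2$ with mean $\mu$ put

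$$S=(m+1)N_1+mN_2-m(m+1).$$

Since $m$ and $m+1$ are coprime, $S$ vanishes only for $(N_1,N_2)=(m,0)$ and $(0,m+1)$. These outcomes have probabilities

$$p_1=2^{-m}P(N_1+N_2=m),\qquad p_2=2^{-m-1}P(N_1+N_2=m+1).$$

Choose $\mu$ so that $P(S\le0)=\alpha+2\delta$. We have

$$\{N_1+N_2\le m\}\subset\{S\le0\}\subset\{N_1+N_2\le m+1\},$$

so Chebyshev's inequality gives $2\mu=m+O(\sqrt m)$, uniformly in $\delta$. By Stirling's formula there is $c>0$ such that, for all large $m$,

$$c\,2^{-m}m^{-1/2}\le p_j\le2^{-m}m^{-1/2},\qquad j=1,2. \tag{4.5}$$

Let $m$ be the largest integer with $c\,2^{-m}m^{-1/2}\ge4\delta$. Then $p_j\ge4\delta$ and $2^{-m}=O(\delta\sqrt{\ln(1/\delta)})$.

We now define a market without Brownian part, in which $N_1$ and $N_2$ count two types of jumps. Let $h>1$.

- A jump of the first type multiplies the two stock prices by $(2-1/m)h^{m+1}$ and $h^{m+1}/m$, respectively.
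- A jump of the second type multiplies them by $h^m/m$ and $(2-1/m)h^m$, respectively.
- The drift of $R$ contributes the factor $h^{-m(m+1)}$ to each stock over $[0,T]$.

Then

$$X^{(e_1+e_2)/2}=h^S,\qquad X^{e_1}=h^S(2-1/m)^{N_1}m^{-N_2},\qquad X^{e_2}=h^Sm^{-N_1}(2-1/m)^{N_2}.$$

Let $h\to\infty$. All three wealths tend to $0$ on $\{S<0\}$ and to $\infty$ on $\{S>0\}$. On $\{S=0\}$ the merger has wealth 1. In the limit its risk measures therefore satisfy

$$\rho_0^{\alpha+\delta}=1,\qquad(\alpha+\delta)\big(\rho_k^{\alpha+\delta}\big)^k\le p_1+p_2,\quad k=1,2.$$

The largest finite value of the limit of $X^{e_j}$ is at least $(2-1/m)^m\ge2^{m-1}$. It occupies the quantile levels $(\alpha+2\delta-p_j,\ \alpha+2\delta]$, which include $(\alpha-p_j/2,\ \alpha]$. In the limit, therefore,

$$\rho_0^\alpha(e_j)\ge2^{m-1},\qquad\alpha\,\rho_k^\alpha(e_j)^k\ge\frac{p_j}2\,2^{k(m-1)},\quad k=1,2.$$

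By (4.5), the limit of $\rho_k^{\alpha+\delta}((e_1+e_2)/2)\big/\sqrt{\rho_k^\alpha(e_1)\rho_k^\alpha(e_2)}$ is $O(2^{-m})$ for each $k$. The assertion follows for sufficiently large $h$. □

Thus, for fixed $\alpha$ and each of the three measures, the best universal factor in (4.2) is $\delta^{1+o(1)}$ as $\delta\to0$. We have not determined its exact order between $\delta$ and $\delta\sqrt{\ln(1/\delta)}$.

## References

[1] Acerbi, C. and Tasche, D. (2002) On the coherence of expected shortfall. *Journal of Banking and Finance* **26**, 1487-1503.

[2] Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. (1999) Coherent measures of risk. *Mathematical Finance* **9**, 203-228.

[3] Bell, R.M. and Cover, T.M. (1980) Competitive optimality of logarithmic investment. *Mathematics of Operations Research* **5**, 161-166.

[4] Borell, C. (2000) Diffusion equations and geometric inequalities. *Potential Analysis* **12**, 49-71.

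[5] Dmitrašinović-Vidović, G., Lari-Lavassani, A., Li, X. and Ware, A. (2010) Continuous time portfolio selection under conditional capital at risk. *Journal of Probability and Statistics*, Article ID 976371.

[6] Emmer, S. and Klüppelberg, C. (2004) Optimal portfolios when stock prices follow an exponential Lévy process. *Finance and Stochastics* **8**, 17-44.

[7] Emmer, S., Klüppelberg, C. and Korn, R. (2000) Optimal portfolios with bounded downside risks. Preprint.

[8] Fishburn, P.C. (1977) Mean-risk analysis with risk associated with below-target returns. *American Economic Review* **67**, 116-126.

[9] Karatzas, I. and Kardaras, C. (2007) The numéraire portfolio in semimartingale financial models. *Finance and Stochastics* **11**, 447-493.

[10] Liu, P. and Mao, T. (2026) Risk diversification for infinitely divisible distributions. arXiv:2609.25452.

[11] Nguyen, T.H. (2016) Optimal investment and consumption with downside risk constraint in jump-diffusion models. arXiv:1604.05584.

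[12] Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34**, 335-343.

[13] Rockafellar, R.T. and Uryasev, S. (2002) Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* **26**, 1443-1471.
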